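# Quantization and the Price of Consistency

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The method of k-means can fail to converge when the source has more than one optimal quantizer. The cost of avoiding this failure is determined for arbitrary design procedures. Suppose a k-level procedure must converge to a nonrandom limit, in the quadratic Vasershtein metric, for every stationary ergodic source with finite second moment. Then the best possible worst-case ratio of its limiting distortion to the optimal distortion is exactly k for scalar sources, and is of order k³ in every higher dimension. With j < k additional levels, and the dimension fixed, the orders become k/(j+1) and (k/(j+1))³.**

## I. Introduction

A quantizer trained on more and more data from one source ought to settle down. Pollard [14] proved that the method of k-means does so, provided the source has only one optimal quantizer. In this paper I find how much distortion must be given up if a design procedure is to settle down with no such proviso.

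Let $\mathcal P$ consist of the probability measures on $\mathbb R^d$ with finite second moment, and let $\mathcal P_k$ consist of those with at most $k$ support points. Write $\|X\|=(\mathbb E|X|^2)^{1/2}$. The distance $\Delta(P,Q)$ is the minimum of $\|X-Y\|$ over couplings of $P$ and $Q$.

Following [14], I identify a $k$-level quantizer with a measure $Q$ in $\mathcal P_k$. Its distortion $\Delta(P,Q)^2$ is the mean-squared error of the best encoder, possibly randomized, that uses the levels with the probabilities prescribed by $Q$. Nearest-level encoding can only do better. If
$$m_k(P)=\min\{\Delta(P,Q):Q\in\mathcal P_k\},$$
then $m_k(P)^2$ is the usual k-means optimum.

Pollard observed that, for three equal masses on an equilateral triangle, the empirical 2-means keep jumping among three configurations. He expected practical algorithms to be unstable in the same way. Later consistency theorems accommodate ties by proving convergence to a set of quantizers, either optimal ones [7] or fixed points of Lloyd's algorithm [15]. The instability of distortion minimizers under ties was studied in [2] and [3]. These results leave open whether some other procedure, content with nearly optimal distortion, might always converge.

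*1 Definition:* A $K$-level *procedure* is a sequence of measurable maps, possibly randomized, that turn the first $n$ observations into a member $Q_n$ of $\mathcal P_K$. It is *consistent with ratio* $\rho$ if, for every stationary ergodic source with marginal $P$ in $\mathcal P$, there is a nonrandom $Q$ in $\mathcal P_K$ such that
$$\Delta(Q_n,Q)\to0\ \text{ in probability},\qquad \Delta(P,Q)^2\le\rho\,m_k(P)^2 .$$
Write $\rho_d(k,K)$ for the infimum of the ratios of such procedures.

The limit may depend on the whole law of the source. No rate of convergence is required, and computation is unrestricted.

*2 Theorem:* For every $k$,
$$\rho_1(k,k)=k.$$
There is an absolute constant $C$ such that, for every $k$ and every $d\ge2$,
$$\frac{k+1}{2\sin^2(\pi/(k+1))}\le\rho_d(k,k)\le Ck^3 .$$
The upper bounds are achieved by deterministic procedures that converge almost surely to a limit depending only on $P$.

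The last lower bound is asymptotic to $k^3/(2\pi^2)$. It comes from a complete breakdown. For every consistent planar $k$-level procedure with a finite ratio, there is an ergodic source on the unit circle for which the procedure converges to a single level at the center.

Section II treats design rules that depend continuously on $P$, on the line and on the circle. Section III shows that every consistent procedure gives rise to such rules, and states the general bounds for them. Section IV considers spare levels, two-level quantizers, and Lloyd's algorithm. The longer proofs are in Section V.

The closest earlier work concerns Lipschitz retractions between spaces of finite sets under the Hausdorff metric. Kovalev [8] constructed such retractions in Hilbert space. Akofor and Kovalev [1] used the topology of finite subsets of a circle to show that the Lipschitz constants must grow, and my circle argument adapts their idea to measures. Continuous near-best approximation by splines was studied by Livshits [9], and the scalar rule below belongs with that work. Replicable clustering [5] obtains another kind of stability, using independent samples and randomness shared between runs.

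Three limitations should be noted. The ratios are worst cases over sources. The sources that force the lower bounds need not be independent sequences, so I claim nothing about procedures that must converge only under independent sampling. Finally, for $d\ge2$ and $k\ge3$, I obtain the order of $\rho_d(k,k)$ but not its exact value.

## II. Continuous Rules on the Line and on the Circle

From now on, suppose $k\le K<2k$ and put
$$s=K-k+1 .$$
The case $K=k$ corresponds to $s=1$.

A *rule* is a $\Delta$-continuous map $T$ from a subset of $\mathcal P$ into $\mathcal P_K$. It has ratio $\rho$ if $\Delta(P,T(P))^2\le\rho\,m_k(P)^2$ throughout its domain. The lower bounds need a slightly weaker notion. Call $\rho$ *attainable* if, for every compact set $F$ and every $\epsilon>0$, some rule defined on all probability measures on $F$ satisfies
$$\Delta(P,T(P))\le\rho^{1/2}m_k(P)+\epsilon. \tag{1}$$
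By orthogonal projection of the output, a value attainable in one dimension is attainable in all lower dimensions.

On the line, a good rule makes all cells contribute equally to the distortion. That principle goes back to the high-resolution analysis of Panter and Dite [12].

*3 Theorem:* For $d=1$ there is a rule on $\mathcal P$ with ratio $K/s$.

*Proof:* Represent $P$ by its quantile function $\xi$, so that $\Delta$ becomes the distance in $L^2(0,1)$. For an interval $I$ put
$$V(I)=\min_a\int_I(\xi-a)^2 .$$
This quantity is superadditive in $I$, and jointly continuous in $P$ and the endpoints. If $V(I)>0$, every proper enlargement of $I$ strictly increases $V$, because the monotone function $\xi$ differs from its mean over $I$ on the added part.

Set $T(P)=P$ on $\mathcal P_K$. For any other $P$, consider the partitions of $[0,1]$ into $K$ consecutive intervals, parametrized by the simplex of their lengths. The largest value of $V$ is positive, so it occurs at a cell of positive length. Apply the Knaster–Kuratowski–Mazurkiewicz lemma to the closed sets on which the $i$th cell has the largest value. It gives a partition whose cells have a common value $v>0$.

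This partition is unique. Of two distinct partitions, each has a cell properly contained in a cell of the other, so each common value would be smaller than the other. Uniqueness and compactness make the endpoints continuous in $P$. Define $T(P)$ by averaging $\xi$ over each cell.

An optimal $k$-level quantizer corresponds to a partition with at most $k-1$ division points. At least $s$ of the $K$ cells contain none of these points in their interiors. Superadditivity gives $sv\le m_k(P)^2$, and hence
$$\Delta(P,T(P))^2=Kv\le(K/s)\,m_k(P)^2 .$$
The same inequality with $k=K$ proves continuity at the points of $\mathcal P_K$. □

The circle behaves differently. Identify the plane with $\mathbb C$. A theorem of Carathéodory [6, Section 4.1] states that, for each $z$ in $\mathbb C^n$, there is exactly one nonnegative measure $\sigma_z$ on the unit circle that has at most $n$ support points and has moments
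$$\int\zeta^j\,\sigma_z(d\zeta)=z_j,\qquad j=1,\dots,n.$$

Write $N(z)$ for its total mass. The Toeplitz moment matrix of order $n+1$ is positive semidefinite and singular. Thus $-N(z)$ is the least eigenvalue of the Hermitian Toeplitz matrix with first row $(0,z_1,\dots,z_n)$. It follows that $N$ is convex, positively homogeneous, and zero only at the origin. By uniqueness and compactness, $\sigma_z$ depends continuously on $z$.

*4 Lemma:* Let $D$ be a finite product of sets $D_i=\{z_i\in\mathbb C^{n_i}:N(z_i)\le1\}$, and let $f_i:D\to\mathbb C^{n_i}$ be continuous. If $N(z_i-f_i(z))<1$ whenever $N(z_i)=1$, then the $f_i$ have a common zero.

*Proof:* Map $z$ to the point whose $i$th component is the radial retraction of $z_i-f_i(z)$ onto $D_i$. Brouwer's theorem gives a fixed point. By hypothesis, no component is moved by the retraction at that point. □

I also need to know that one atom can be removed cheaply. If $P$ has at most $n$ support points, all on a circle of radius $t$, and $n\ge2$, then
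$$m_{n-1}(P)^2\le(2t^2/n)\sin^2(\pi/n)\le2\pi^2t^2/n^3. \tag{2}$$
To see this, suppose there are exactly $n$ atoms, with masses $w_i$ and angular gaps $\phi_i$ in cyclic order. Merging two neighbors at their centroid costs at most $t^2(w_i+w_{i+1})\sin^2(\phi_i/2)$. Bound the least of these costs by their geometric mean. Then use the arithmetic–geometric mean inequality for the masses and the concavity of $\log\sin$ for the gaps.

*5 Theorem:* Let $K=k$ and $d=2$. Suppose a rule on the probability measures on the unit circle satisfies (1), with $\epsilon$ sufficiently small in terms of $k$. Then it maps some measure with at most $k+1$ support points to the point mass $\delta_0$. Consequently, every attainable $\rho$ is at least $(k+1)/(2\sin^2(\pi/(k+1)))$.

*Proof:* For $z$ in $\mathbb C^k$ with $N(z)\le1$, define
$$P_z=\sigma_z+(1-N(z))\delta_1 .$$
Weight the measure $T(P_z)$ by $|x|$, and project it radially onto the circle. Let $f(z)$ be the vector of the first $k$ moments of the projected measure. Its entries are integrals of the Lipschitz functions $|x|(x/|x|)^j$ with respect to $T(P_z)$, so $f$ is continuous.

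If $N(z)=1$ then $P_z$ belongs to $\mathcal P_k$. By (1), $T(P_z)$ lies within $\epsilon$ of $P_z$, so $N(z-f(z))<1$ for small $\epsilon$. Now 4 Lemma gives a zero of $f$.

At that zero the projected measure has at most $k$ support points and $k$ vanishing moments. It must be the zero measure, which means that $T(P_z)=\delta_0$. Since $\Delta(P_z,\delta_0)=1$, the bound on $\rho$ follows from (1) and (2) as $\epsilon\to0$. □

## III. Representing Procedures by Continuous Rules

A rule on $\mathcal P$ yields a consistent procedure with the same ratio: apply it to the empirical measure $P_n$. Indeed, $\Delta(P_n,P)\to0$ almost surely for every stationary ergodic source with marginal $P$ in $\mathcal P$ [14, 7 Theorem].

The converse is less direct, because the limit of a consistent procedure need not be a continuous function of the source. Entropy is the familiar example of a discontinuous quantity that can be estimated for every ergodic source on a finite alphabet [11]. The next theorem shows that a small perturbation of the sources avoids all the discontinuities at once.

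Fix a finite alphabet. Let $\mathcal S$ be the compact convex set of laws of stationary sequences, and let $\mathcal E$ be the subset of ergodic laws. List the cylinder sets as $A_1,A_2,\dots$, and metrize $\mathcal S$ by
$$|\mu-\nu|=\sum_j2^{-j}|\mu A_j-\nu A_j|.$$

*6 Theorem:* Let $Q_n$ be a possibly randomized function of the first $n$ observations, with values in a separable metric space. Suppose $Q_n$ converges in probability to a constant $\Lambda(\mu)$ under each $\mu$ in $\mathcal E$. Then there are continuous maps $h:\mathcal S\to\mathcal E$, uniformly as close to the identity as desired, for which $\Lambda\circ h$ is continuous.

*7 Corollary:* If a procedure is consistent with ratio $\rho$, then $\rho$ is attainable. The rule in (1) can be chosen so that each of its values is the limit of the procedure for an ergodic source with a finite alphabet in $F$.

Attainability also follows if the procedure returns only a set of at most $K$ levels, convergent in the Hausdorff metric and judged by nearest-level encoding. For 6 Theorem applies to such sets too. Give each level the probability of its cell under $P$ convolved with a narrow normal distribution. The resulting measure varies continuously, and the smoothing error can be absorbed into $\epsilon$.

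It remains to bound the ratios of rules.

*8 Theorem:* In every dimension there is a rule on $\mathcal P$ with ratio $Ck^3/s$, where $C$ is absolute. There is also a rule with ratio $C_d(k/s)^3$, where $C_d$ depends only on $d$.

*9 Theorem:* Every attainable $\rho$ is at least $k/s$. If $d\ge2$, it is also at least $c(k/s)^3$, for an absolute constant $c>0$.

Take $s=1$ to obtain 2 Theorem. The upper bounds come from 3 Theorem and 8 Theorem. The lower bounds come from 7 Corollary, together with 5 Theorem and 9 Theorem.

## IV. Further Results on Consistent Design

The same results measure the benefit of spare levels.

*10 Theorem:* For $0\le j<k$,
$$\frac{k}{j+1}\le\rho_1(k,k+j)\le\frac{k+j}{j+1},$$
and, for $d\ge2$,
$$c\Big(\frac{k}{j+1}\Big)^3\le\rho_d(k,k+j)\le C_d\Big(\frac{k}{j+1}\Big)^3 .$$

In a fixed dimension, therefore, the ratio can stay bounded as $k$ grows if and only if the number of spare levels is of order $k$.

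The circle bound is exact for two levels.

*11 Example:* I show that $\rho_d(2,2)=2$ for every $d$. Only the upper bound remains to be proved.

Center $X$ at its mean. Let $V$ be its total variance and $\lambda$ the largest eigenvalue of its covariance matrix. The case $V=0$ is trivial. Otherwise, an optimal two-level quantizer has distortion $V-G$, where $G=|\mathbb E\phi X|^2$ for a two-valued variable $\phi$ with mean zero and variance one.

If $\lambda\le V/2$ then $G\le V/2$, and the point mass at the mean has ratio at most 2. This is the output for Pollard's triangle.

If $\lambda>V/2$, let $X_1$ be the component along the first principal axis, and let $a$ be its correlation with $\phi$. Bessel's inequality gives $G\le\lambda a^2+(V-\lambda)(1-a^2)$, that is,
$$2G-V\le(2a^2-1)(2\lambda-V).$$

Apply 3 Theorem to $X_1$. The output $Y$ is a conditional expectation of $X_1$, and $\mathbb E(X_1-Y)^2\le2\lambda(1-a^2)$. Hence
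$$\mathbb EX_1Y=\mathbb EY^2\ge\lambda(2a^2-1).$$
Put $\theta=(2\lambda-V)/\lambda$, and use the distribution of $\theta Y$ along the axis. Its distortion is at most
$$V-(2\theta-\theta^2)\mathbb EY^2\le V-\theta\,\mathbb EY^2\le2(V-G).$$

The axis varies continuously where $\lambda>V/2$, the scalar rule commutes with reflection, and $\|\theta Y\|$ tends to zero at the boundary of this region. The construction is therefore continuous. □

For algorithms of Lloyd's type, no finite ratio is compatible with consistency. This confirms a worst-case form of Pollard's expectation, whatever the method of initialization.

*12 Corollary:* Let $d=2$ and $K=k\ge2$. Suppose that, whenever the sample contains distinct values, a procedure divides it into at least two groups with disjoint convex hulls, and returns their centroids weighted by frequency. Then the procedure is not consistent with any finite ratio.

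*Proof:* Otherwise, by 7 Corollary and 5 Theorem, it converges to $\delta_0$ for some ergodic source with a finite alphabet on the unit circle. Finiteness of the ratio forces at least two letters to have positive probability. There are only finitely many possible convex hulls, so the centroids stay a fixed distance apart. Their frequencies are eventually bounded away from zero. Such measures cannot converge to a point mass. □

## V. Proofs of the Results of Section III

*Proof of 6 Theorem:* Call a closed subset $Z$ of $\mathcal S$ *negligible* if the identity can be uniformly approximated by continuous maps from $\mathcal S$ into $\mathcal S\setminus Z$. These are the Z-sets of infinite-dimensional topology. The maps that avoid a negligible set form a dense open subset of the complete space of continuous maps from $\mathcal S$ to itself. By Baire's theorem, it suffices to cover $\mathcal S\setminus\mathcal E$ and the discontinuities of $\Lambda$ by countably many negligible sets.

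The ergodic laws are the extreme points of $\mathcal S$, so $\mathcal S\setminus\mathcal E$ is a countable union of closed sets [13, Proposition 1.3]. Given $\mu$, concatenate independent blocks of length $n$, each distributed as under $\mu$, and shift by a uniform random offset. The resulting law is ergodic, being a factor of a tower over an independent sequence. It depends continuously on $\mu$ and approaches $\mu$ uniformly as $n\to\infty$. Each of those closed sets is therefore negligible.

Write $\Delta$ for the metric on the range space. Fix a point $q$ from a countable dense subset, a rational $\epsilon>0$, and an integer $n_0$. Put
$$B=\{\nu\in\mathcal E:\Delta(\Lambda(\nu),q)>\epsilon\}.$$
Let $Z$ consist of those $\mu$ in the closure of $B$ for which
$$\mu\{\Delta(Q_n,q)>\epsilon\}\le1/4\qquad\text{for all }n\ge n_0. \tag{3}$$
Each probability in (3) is a continuous affine function of $\mu$, so $Z$ is closed.

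To show that $Z$ is negligible, fix $\eta>0$. Cover its closed $\eta$-neighborhood by finitely many open balls of radius $2\eta$ with centers $\nu_i$ in $B$. Choose continuous functions $\psi_i\ge0$ that vanish off these balls, and whose sum $\psi$ is at most one everywhere and equals one on that neighborhood. Define
$$h(\mu)=(1-\psi(\mu))\mu+\sum_i\psi_i(\mu)\nu_i .$$
Then $|h(\mu)-\mu|\le2\eta\psi(\mu)$.

If $\psi(\mu)\le1/4$, then $\mu$ is farther than $\eta$ from $Z$ and moves by at most $\eta/2$. If $\psi(\mu)>1/4$, then $h(\mu)$ violates (3), because the probability in (3) tends to one under each $\nu_i$. In both cases $h(\mu)$ lies outside $Z$.

Finally, suppose an ergodic $\mu$ belongs to none of these countably many sets $Z$. Given a rational $\epsilon>0$, choose $q$ with $\Delta(\Lambda(\mu),q)<\epsilon$. Then (3) holds for some $n_0$, so $\mu$ is not in the closure of $B$. Thus $\Delta(\Lambda(\nu),\Lambda(\mu))<2\epsilon$ for all ergodic $\nu$ near $\mu$. □

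*Proof of 7 Corollary:* A partition of unity on $F$ gives a continuous map $P\mapsto\hat P$ into the measures on a fixed finite subset of $F$, with $\Delta(P,\hat P)\le\delta$. Let $\mu_P$ be the law of an independent sequence with marginal $\hat P$. Choose $h$ in 6 Theorem so that the marginal of $h(\mu_P)$ always lies within $2\delta$ of $P$.

Put $T(P)=\Lambda(h(\mu_P))$. Since $m_k$ is 1-Lipschitz,
$$\Delta(P,T(P))\le\rho^{1/2}m_k(P)+2\delta(1+\rho^{1/2}).\qquad\square$$

The next proof borrows two devices. Its scale function is a version of the radius of Mettu and Plaxton [10]. Its selection of deep local minima resembles persistence-based clustering [4]. The work lies in letting levels appear and merge continuously without ever exceeding their allotted number.

*Proof of 8 Theorem:* Set $T(P)=P$ on $\mathcal P_k$. Any finite ratio will ensure continuity there, so suppose $m_k=m_k(P)>0$. Write $B(x,t)$ for an open ball.

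*The scale function.* Put $\lambda=4m_k^2/s$, and for $X$ with distribution $P$ put
$$H(x,t)=\|(t-|X-x|)^+\|.$$
Since $H(x,at)\ge aH(x,t)$ for $a\ge1$, the equation $H(x,r)=\lambda^{1/2}$ has a unique solution $r=r(x)$. The function $r$ is 1-Lipschitz and is at least $\lambda^{1/2}$.

Replacing $P$ by $P'$ changes $H$ by at most $\Delta(P,P')$. Together with the growth inequality for $H$, this shows that $\log r$ depends continuously on $P$, uniformly in $x$. Also
$$H(x,|x|/2)\le\|(|X|-|x|/2)^+\|\to0\qquad\text{as }|x|\to\infty .$$
Hence $r(x)\ge|x|/2$ for large $|x|$, locally uniformly in $P$.

Fix an optimal $k$-level quantizer. Suppose its level $a_i$ has a cell of mass $w_i>0$ that contributes $w_iv_i^2$ to the distortion. At least half of that mass lies within $\sqrt2v_i$ of $a_i$, so
$$r(a_i)\le\sqrt2v_i+(2\lambda/w_i)^{1/2}.$$
The Lipschitz property and Minkowski's inequality now give
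$$\|r(X)\|\le(1+\sqrt2)m_k+(2k\lambda)^{1/2}\le6(k/s)^{1/2}m_k. \tag{4}$$

If $B(x,2r(x))$ contains no optimal level, the points of $B(x,r(x))$ contribute at least $\lambda$ to $m_k^2$. Therefore
$$\text{at most }\kappa=k+\lfloor s/4\rfloor\text{ balls }B(x,2r(x))\text{ can be pairwise disjoint.} \tag{5}$$

*Levels for the deep minima.* Let $u(x,y)$ be the infimum, over paths from $x$ to $y$, of the maximum of $r$ along the path. It is symmetric and 1-Lipschitz in each variable, and
$$u(x,x)=r(x),\qquad u(x,y)\le\max\{u(x,x'),u(x',y)\}.$$
Define
$$g(x)=\min_y\max\{u(x,y),6r(y)\},$$
so that $r\le g\le6r$. Let $b(x)$ be the barycenter, with respect to Lebesgue measure, of the weight function
$$y\mapsto\big(2g(x)-\max\{u(x,y),g(x)\}\big)^+. \tag{6}$$
This weight is continuous and compactly supported. It is positive at $x$, and it vanishes unless $u(x,y)<12r(x)$. The functions $u$, $g$, and $b$ are jointly continuous in their arguments and in $P$.

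Suppose $u(x,x')<g(x)$. The inequalities
$$g(x)\le\max\{u(x,x'),g(x')\},\qquad g(x')\le\max\{u(x,x'),g(x)\}$$
force $g(x')=g(x)$. The weights (6) for $x$ and $x'$ then coincide, so $b(x')=b(x)$.

Call $x$ *deep* if $g(x)>3r(x)$. In that case $b$ is constant on $B(x,2r(x))$, because $u(x,\cdot)<3r(x)$ there. By (5), $b$ takes at most $\kappa$ values on the deep points.

Let $\nu'_P$ be the image under $b$ of the measure $(g-3r)^+dx$. Its support consists of exactly those values. For large $|x|$,
$$g(x)\le\max\{r(0)+|x|,6r(0)\}\le3r(x),$$
so the deep points are bounded, locally uniformly in $P$. Thus $\nu'_P$ is weakly continuous in $P$, with locally uniformly bounded support.

*Levels for the long valleys.* Fix $R\ge48$, and put
$$\ell(x)=\min_{|y-x|=Rr(x)}u(x,y),\qquad r_*(x)=\min_{|y-x|\le Rr(x)}r(y).$$
Call $x$ a *valley point* if $\ell(x)<12r(x)$ and $r_*(x)>r(x)/2$. Valley points are also locally uniformly bounded, since $r_*(x)\le r(0)$ for large $|x|$.

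From a valley point $x$, some path on which $r<12r(x)$ reaches distance $Rr(x)$. Choose points $y_i$ on it at distances $48i\,r(x)$ from $x$, for $0\le i\le R/48$. The balls $B(y_i,2r(y_i))$ are disjoint, and at least $R/192$ of them lie inside $B(x,Rr(x)/2)$. In particular, (5) shows that there are no valley points when $R=48\kappa$.

For general $R$, consider pairs $(t,z)$, where $t$ is an integer power of 2 and $z$ belongs to the lattice $(Rt/\sqrt d)\mathbb Z^d$. Give the pair the weight
$$\int(12r-\ell)^+(r_*-r/2)^+(r-t/2)^+(2t-r)^+(Rt-|x-z|)^+\,dx .$$
Let $\nu''_P$ place these weights at the points $z$. Each weight is continuous in $P$, and locally only finitely many can be nonzero. Every valley point $x$ lies within $Rr(x)$ of an atom of $\nu''_P$: choose $t\le r(x)<2t$ and take the nearest lattice point.

To count the pairs of positive weight, choose for each a point $x$ at which the integrand is positive, and attach the ball $B(x,Rr(x)/2)$. If two such balls meet, the condition on $r_*$ makes their radii agree within a factor of 2. Their values of $t$ then agree within a factor of 8, and their lattice points lie within a constant multiple of $Rt$ of each other.

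Each ball therefore meets at most $A_d$ balls, itself included, where $A_d$ depends only on $d$. A fraction at least $1/A_d$ of the balls can be chosen pairwise disjoint. By (5), there are at most $192A_d\kappa/R$ pairs of positive weight.

Take either $R=48\kappa$ or $R=384A_d\kappa/s$. In both cases the number of atoms of $\nu_P=\nu'_P+\nu''_P$ is at most
$$k+\lfloor s/4\rfloor+\lfloor s/2\rfloor\le K.$$

*Distance to the levels.* Within distance $Rr(x)$ of any $x$ there is either an atom of $\nu_P$ or a point $y$ with $r(y)\le r(x)/2$. This is clear if $x$ is a valley point or if $r_*(x)\le r(x)/2$.

In the remaining case $\ell(x)\ge12r(x)$, so every $y$ with $u(x,y)<12r(x)$ lies in $B(x,Rr(x))$. If $x$ is deep, the atom $b(x)$ lies in that ball by convexity. If not, the minimizer that defines $g(x)$ has $u(x,y)\le3r(x)$ and $r(y)\le r(x)/2$.

Repeat this step from $y$. The process stops, because $r\ge\lambda^{1/2}$. Summing the geometric series gives
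$$\operatorname{dist}(x,\operatorname{supp}\nu_P)\le2Rr(x). \tag{7}$$

*Probabilities for the levels.* Given $X=x$, draw $Y$ from the distribution proportional to $e^{-\beta|x-y|^2}\nu_P(dy)$. The law of $Y$ and the error $\|X-Y\|$ are continuous in $(\beta,P)$, because the supports are locally uniformly bounded and $\Delta$-convergence makes $|X|^2$ uniformly integrable.

As $\beta\to\infty$, the error decreases to that of nearest-level encoding. By (4) and (7), each $P$ therefore has a neighborhood on which some fixed $\beta$, and every larger one, gives
$$\|X-Y\|<13R(k/s)^{1/2}m_k .$$
Combine these values of $\beta$ by a locally finite partition of unity on the metric space $\mathcal P\setminus\mathcal P_k$. Define $T(P)$ to be the resulting law of $Y$. This rule has ratio $169R^2k/s$. Since $\kappa\le2k$, the two choices of $R$ give the two assertions. □

*Proof of 9 Theorem:* Both parts force the rule to spend its levels on many separate groups of points while serving most of those groups badly. Throughout, $Q=T(P)$, and $(X,Y)$ is an optimal coupling of $P$ and $Q$.

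*The line.* Fix $0<\delta\le1/5$ and put $L=4/\delta^2$. Let $P$ place mass $e_iL^{-2i}$ at $L^i$, for $i=1,\dots,K$, and place the remaining mass at zero. The parameters $e_1,\dots,e_{k-1}$ range over $[0,1]$. The other $s$ parameters all equal a small constant $\eta>0$.

Moving the $i$th atom to zero costs $e_i$, so $m_k(P)^2\le s\eta$. By (1), I may choose $\eta$, and then $\epsilon$, so small that $\Delta(P,Q)^2\le1/4$ throughout the family.

Let $\phi_i$ be a continuous function with values in $[0,1]$ that equals one on $[\delta L^i,2L^i]$ and vanishes outside $W_i=(L^{i-1/2},L^{i+1/2})$. Put $q_i=L^{2i}\int\phi_i\,dQ$. The event $\{X=L^i\}$ contributes at least
$$(1-\delta)^2(e_i-q_i)^+ \tag{8}$$
to the distortion. In particular, $q_i>1/2$ when $e_i=1$.

For $i<k$, the continuous function
$$\min(q_i,e_i)-\delta e_i-\delta\eta/k$$
is negative when $e_i=0$ and positive when $e_i=1$. By the Poincaré–Miranda form of Brouwer's theorem, these functions have a common zero.

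At that zero, $Q$ has an atom in each of $W_1,\dots,W_{k-1}$. The bound on its distortion forces another atom to the left of $W_1$. Only $s-1$ atoms remain for the last $s$ intervals, so one of those intervals is empty.

Put $E=e_1+\dots+e_k$, which is at least $\eta$. Adding the contributions (8) gives
$$\Delta(P,Q)^2\ge(1-\delta)^3E .$$
On the other hand, moving the $s$ cheapest of the atoms at $L,\dots,L^k$ to zero shows that $m_k(P)^2\le sE/k$. Thus
$$(1-\delta)^{3/2}\le(\rho s/k)^{1/2}+\epsilon\eta^{-1/2}.$$
Let $\epsilon$ and then $\delta$ tend to zero to obtain $\rho\ge k/s$.

*The plane.* Put $n=\lfloor(k-1)/(3s)\rfloor$. If $n<2$ then $k\le6s$, and the result follows from the bound just proved. Otherwise $n\ge2k/(9s)$, and it suffices to show that $\rho\ge n^3/(8\pi^2)$.

Choose integers $n_1,\dots,n_{3s}\ge n$ with sum $k-1$, and points $o_0,\dots,o_{3s}$ at least 10 apart. For $z_i$ in $\mathbb C^{n_i}$ with $t_i=N(z_i)\le1$, build $P$ from $3s+1$ parts, each of mass $w=1/(3s+1)$.

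For $i\ge1$, part $i$ lies on the circle with center $o_i$ and radius $t_i$, with angular distribution $\sigma_{z_i}/t_i$. It reduces to a point mass when $t_i=0$. Part zero consists of $s+1$ equal atoms, evenly spaced along a segment of length $\eta<1$ that starts at $o_0$. This family is continuous in $z$, and collapsing the segment shows that $m_k(P)\le\eta$.

Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, equal to one on $B(0,2)$ and zero outside $B(0,3)$. Weight $Q$ by $w^{-1}\chi(x-o_i)|x-o_i|$, and map it onto the unit circle by taking the direction of $x-o_i$. Call the result $Q_i$. The same operation applied to $P$ gives $\sigma_{z_i}$.

Put $y_i=(0,\dots,0,1/2)$ in $\mathbb C^{n_i}$. The measure $\sigma_{y_i}$ spreads mass $1/2$ evenly over the $n_i$th roots of unity. For $0<\tau\le1/2$, define
$$f_i(z)=(\text{first }n_i\text{ moments of }Q_i)-(t_i+\tau)y_i .$$
The moments differ from $z_i$ by at most a constant multiple of $\rho^{1/2}\eta+\epsilon$, and $N((t_i+\tau)y_i)\le3/4$. Fix $\eta$ so small that 4 Lemma applies for all $\epsilon\le\eta$ and all such $\tau$. Consider a common zero of the $f_i$.

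By Carathéodory's uniqueness assertion, either $Q_i=(t_i+\tau)\sigma_{y_i}$ or $Q_i$ has more than $n_i$ atoms. In both cases $Q$ has at least $n_i$ atoms in $B(o_i,3)$. That leaves at most $K-(k-1)=s$ further atoms, with two consequences.

First, some atom on the segment is at distance at least $\eta/(2s)$ from the support of $Q$. Hence
$$\Delta(P,Q)\ge\gamma>0, \tag{9}$$
where $\gamma$ does not depend on $\tau$ or $\epsilon$.

Second, $Q_i$ has total mass $(t_i+\tau)/2$ for at least $2s$ indices. When $X$ belongs to part $i$,
$$|X-Y|\ge t_i-\chi(Y-o_i)|Y-o_i|.$$
By the Cauchy–Schwarz inequality, each of those parts contributes at least $w((t_i-\tau)^+)^2/4$ to the distortion. Let $t$ be the $s$th smallest of all the radii. At least $s$ of those parts have $t_i\ge t$, so
$$\Delta(P,Q)\ge(sw)^{1/2}(t-\tau)/2. \tag{10}$$

Now reduce each of the $s$ smallest circles to at most $n_i-1$ atoms. This leaves at most $k$ atoms in all. By (2) and (10),
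$$m_k(P)\le(2\pi^2/n^3)^{1/2}(sw)^{1/2}t\le(2\pi^2/n^3)^{1/2}\big(2\Delta(P,Q)+\tau\big).$$
Substitute into (1), divide by $\Delta(P,Q)$, and let $\tau$ and $\epsilon$ tend to zero, as (9) permits. The result is $\rho\ge n^3/(8\pi^2)$. □
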